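# Convergence exponents of Q-curve area rules in Tikhonov regularization under noise conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raus and Hämarik proposed to choose the Tikhonov parameter, without knowing the noise level $\delta$, as the local minimizer of the quasi-optimality function that spans the largest triangle or polygon on the Q-curve. We ask whether these area rules converge, and how fast. We assume a source condition of order $0<p\le2$, noise conditions of Muckenhoupt and Hanke–Raus type, and a search interval $[\alpha_N,1]$ that reaches the range where noise dominates, with $\alpha_N$ at least a power of $\delta$. Under these assumptions we find Hölder exponents for both triangle rules and both polygon rules. For $p<2$ the exponents are sharp for every compact operator whose consecutive singular values have ratio tending to one. The triangle rules converge if $\alpha_N\ge\delta^s$ with $s<2(2+p)/(2-p)$, and they can diverge for every larger $s$. The polygon rules have positive exponents that do not depend on the interval. The divergence comes from the restriction to local minimizers: if all grid points may span a triangle, the exponent approaches the optimal value $p/(p+1)$ as the Q-curve becomes higher.

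## 1. Introduction

Let $H,F$ be real Hilbert spaces and $A\in\mathcal L(H,F)$, $\|A\|=1$. The minimum norm solution $u_*$ of
$$Au=f_*,\qquad f_*\in\mathcal R(A),$$
is to be approximated from data $f=f_*+\xi$, where $\delta=\|\xi\|$ is unknown. The Tikhonov approximations for exact and noisy data are
$$u^+_\alpha=(\alpha I+A^*A)^{-1}A^*f_*,\qquad u_\alpha=(\alpha I+A^*A)^{-1}A^*f .$$
With $b(\alpha)=\|u_\alpha^+-u_*\|$ and $n(\alpha)=\|u_\alpha-u_\alpha^+\|$ one has (see [2])
$$e(\alpha):=\|u_\alpha-u_*\|\le b(\alpha)+n(\alpha)\le e_2(\alpha):=b(\alpha)+\frac{\delta}{2\sqrt\alpha}.$$
If $u_*\in\mathcal R(|A|^p)$, where $|A|=(A^*A)^{1/2}$ and $0<p\le2$, the optimal rate is $\delta^{p/(p+1)}$.

For an ill-posed problem, a parameter choice that does not use $\delta$ cannot converge for all noise [1]. Under a Muckenhoupt-type restriction on the noise, the global minimizer of $\psi_{\rm Q}(\alpha)=\alpha\|\mathrm du_\alpha/\mathrm d\alpha\|$ gives the rate $\delta^{p^2/(2p+2)}$. It gives the optimal rate if $u_*$ also satisfies a regularity condition [5, 6, 9]. This theory has been extended to other rules that minimize an error estimator, among them a simplified L-curve rule [8].

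Raus and Hämarik [11, 12] showed that some *local* minimizer of $\psi_{\rm Q}$ is a good parameter, up to a logarithmic factor. To find it they introduced the Q-curve and several area rules [12], which outperformed the earlier heuristic rules in their tests. Their a priori estimates concern the best local minimizer and not the selected one. We know of no convergence result for any area rule.

We give such results under the conditions of Section 2.2. The answer depends on the *height* $\tau$ of the Q-curve, defined by $\max\psi_{\rm Q}=\delta^{-\tau+o(1)}$ with the maximum taken over the search interval. Put
$$r=\frac p{p+1},\qquad \gamma=1-\frac{3r}2=\frac{2-p}{2p+2},\qquad \theta(x)=\frac{rx}{x+\gamma}.$$
The error is at most $\delta^{\vartheta-o(1)}$, with $\vartheta$ from Table 1.

**Table 1.** Convergence exponents.

| Rule | Exponent $\vartheta$ |
|---|---|
| Triangle rules TA and TA-2 | $\min\{\theta(r+\frac32r\tau),\ \max(r-\gamma\tau,0)\}$ |
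| Area rule 2 | $\theta\big(\max\{r,\sqrt{r\gamma(1-\gamma/4)}\}\big)$ |
| Area rule 3 | $\theta\big(\max\{r,\sqrt{\frac32r\gamma(1-\gamma/4)}\}\big)$ |
| Free triangle rule (Section 6) | $\theta(r+\tau)$ |

For $p=2$ all entries equal the optimal value $2/3$. For $p<2$ and $\tau>0$ all are sharp, for instance for every operator with singular values $\sigma_j\sim j^{-a}$. Thus a higher Q-curve first improves the triangle rule and then destroys its convergence.

Section 2 recalls the rules and states the assumptions. Section 3 restricts the possible shapes of the Q-curve, and Section 4 constructs problems with the extremal shapes. The triangle rules are treated in Section 5, and the other rules in Section 6.

## 2. Parameter choice rules and assumptions

### 2.1. Area rules

Parameters are taken from $\Omega=\{\alpha_j=q^j:0\le j\le N\}$, with fixed $0<q<1$. We write $\psi$ for $\psi_{\rm Q}$ and $d$ for the modified discrepancy. If $\mu$ is the spectral measure of $AA^*$ at $f$, then
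$$\psi(\alpha)^2=\int\frac{\alpha^2\lambda}{(\alpha+\lambda)^4}\,\mathrm d\mu(\lambda),\qquad d(\alpha)^2=\int\frac{\alpha^3}{(\alpha+\lambda)^3}\,\mathrm d\mu(\lambda).\tag{1}$$
Both are seminorms of $f$. Their values for $f_*$ and for $\xi$ are denoted by $\psi_*,d_*$ and $\psi_\xi,d_\xi$. The Q-curve is $P(\alpha)=(\ln d(\alpha),\ln\psi(\alpha))$. The base of the logarithm does not affect the rules.

Local minimizers and maximizers always refer to $\psi$ on $\Omega$, end points included. Equal values of $\psi$ are compared by a fixed ordering of $\Omega$. Let $M^-(\alpha)$ and $M^+(\alpha)$ maximize $\psi$ on $\Omega\cap[\alpha_N,\alpha]$ and $\Omega\cap[\alpha,1]$ respectively. The segment from $P(M^-(\alpha))$ to $P(M^+(\alpha))$ is the *chord* of $\alpha$.

Let $\alpha_{\rm Q}$ and $\alpha_{\rm HR}$ minimize $\psi(\alpha)$ and $d(\alpha)/\sqrt\alpha$ on $\Omega$, and put $\alpha_{\rm HQ}=\max\{\alpha_{\rm Q},\alpha_{\rm HR}\}$. Fix $c_0\in[1,2]$. We say that $\psi$ *does not rise* on an interval if $\psi(\alpha')\le c_0\psi(\alpha)$ for all its grid points $\alpha'<\alpha$. The following rules are from [12].

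**TA-rule.** Take the local minimizer $m$ for which $P(m)$ and the chord of $m$ span the triangle of largest area.

**TA-2-rule.** Take $\alpha_N$ if $\psi$ does not rise on $[\alpha_N,1]$. Otherwise apply the TA-rule to the local minimizers $m\le\alpha_{\rm HQ}$.

The *broken line* of $m$ joins, in their order on the curve, $P(m)$ and the points $P(M)$ of those local maximizers $M$ at which $\psi$ exceeds all its other grid values between $m$ and $M$. (This is how we read the monotone index sets of [12].) It has the same end points as the chord. Let $S_2(m)$ be the area below the chord and above the broken line. Let $S_3(m)$ be the area of the part of this region that also lies above the Q-curve.

**Area rule $i$, $i=2,3$.** First maximize $S_i(m)$ over the local minimizers $m\le\alpha_{\rm HQ}$. Then take the smallest local minimizer $m'\le m$ such that $\psi$ does not rise on $[m',m]$.

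### 2.2. Conditions on the solution and the noise

We consider sequences of problems with $\delta\to0$ and put $\ell=\ln(1/\delta)$. The operator, the solution and $N$ may vary along a sequence. The positive constants $p,\rho,\varepsilon,\kappa$ are fixed.

- **(C1)** $u_*=|A|^pv$ with $\|v\|\le\rho$, $0<p\le2$, and $\|f_*\|\ge1$.
- **(C2)** $d_\xi(\alpha_N)\ge\varepsilon\delta$.
- **(C3)** There is $\bar\alpha\in\Omega$ with $\psi_\xi(\bar\alpha)\ge\rho$ such that $n\le\kappa\psi_\xi$ on $\Omega\cap[\bar\alpha,1]$.

These three conditions are assumed throughout. For the rules that use $\alpha_{\rm HQ}$ we need one more.

- **(C4)** The inequality $n\le\kappa\psi_\xi$ holds on all of $\Omega$, and the spectrum of $A^*A$ meets $[0,\alpha_N]$.

The second part of (C4) only ensures that our $\alpha_{\rm HQ}$ is the one of [12].

Condition (C2) holds if a fixed share of $\|\xi\|^2$ belongs to the spectral interval $[0,\alpha_N]$. It is weaker than the condition $\operatorname{dist}(\xi,\mathcal R(A))\ge\varepsilon\delta$ of Hanke and Raus [4]. The inequality $n\le\kappa\psi_\xi$ is the form in which the Muckenhoupt condition is used in [5, 6, 9]; see [7] for random noise. The first part of (C3) says that the search reaches parameters at which noise dominates.

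A sequence has **height** $\tau\in[0,\infty)$ if
$$\ln(1/\alpha_N)=O(\ell),\qquad \max_\Omega\psi=\delta^{-\tau+o(1)}.$$
Since $\psi\le\rho+\delta/\sqrt{\alpha_N}$, every sequence with $\alpha_N\ge\delta^s$ has a subsequence of some height $\tau\le s/2-1$.

Below, $\delta$ is sufficiently small, and $c,C>0$ depend only on $p,q,\rho,\varepsilon,\kappa$. In the test problems they may also depend on the profile introduced in Section 4.

## 3. Shape of the Q-curve

Let $s_*=2/(p+1)$, and let $\alpha_*$ be the largest grid point not exceeding $\delta^{s_*}$. We start with elementary and mostly standard estimates.

**Lemma 1.** *The functions $\alpha\psi(\alpha)$ and $b(\alpha)$ are nondecreasing, and $\psi(\alpha)/\alpha$ and $n(\alpha)$ are nonincreasing. For $0<\beta\le\alpha\le1$,*
$$(d^2)'=3\psi^2,\qquad \sqrt\alpha\,\psi\le d,\qquad \|u_\alpha-u_\beta\|\le\int_\beta^\alpha\psi(t)\frac{\mathrm dt}t,\tag{2}$$
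$$\psi_*\le b\le\rho\alpha^{p/2},\quad \psi_*\le\frac\rho4,\quad d_*\le\sqrt\alpha\,b,\quad \psi_\xi\le n,\quad d_\xi\le\delta,\quad \min\{\psi,\psi_*\}\ge c\alpha .\tag{3}$$
*Moreover $e_2(\alpha_*)\le C\delta^r$, and*
$$c\delta\le d\le C\delta\ \text{ on }[\alpha_N,\alpha_*],\qquad b+n\le C(\psi+\delta^r)\ \text{ on }\Omega\cap[\bar\alpha,\alpha_*].\tag{4}$$

*Proof.* The monotonicity statements, (2) and the upper bounds in (3) follow from the definition of $\psi$, from (1), and from the corresponding spectral formulas for $b$ and $n$. Further,
$$4\psi_*(1)\ge\|A^*f_*\|\ge\|f_*\|^2/\|u_*\|\ge1/\rho .$$
With $\psi_\xi(1)\le\delta$ and monotonicity, this gives the lower bound in (3). The bound for $e_2(\alpha_*)$ and the upper bound for $d$ follow from (3).

Since $\rho\ge1$, condition (C3) implies $\alpha_N\le\bar\alpha\le\delta^2$. Hence $d(\alpha_N)\ge\varepsilon\delta-\rho\delta^{p+1}$, and $d$ is increasing. Finally, $n\le\kappa(\psi+b)$ by (C3). ∎

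Call a local minimizer $g$ *good* if $\psi\le C\delta^r$ at all grid points between $g$ and $\alpha_*$, both included. One is obtained by descending along the grid from $\alpha_*$, as in [11].

Let $M_{\rm L}$ maximize $\psi$ on $\Omega$, and let $M_{\rm R}=M^+(\alpha_*)$. By (3),
$$c\le\psi(M_{\rm R})\le\rho\min\{\tfrac14,M_{\rm R}^{p/2}\}+C\delta^r,\qquad \psi(\bar\alpha)\ge\tfrac34\rho .$$
Thus $M_{\rm R}\ge c$, and the largest grid point $\alpha_c$ with $\psi(\alpha_c)>\psi(M_{\rm R})$ lies in $[\bar\alpha,\alpha_*)$. We call $\mathcal V=\Omega\cap(\alpha_c,M_{\rm R})$ the *valley*. It contains $\alpha_*$ and all good minimizers. All its points have the same chord, from $P(M_{\rm L})$ to $P(M_{\rm R})$. The slope of this chord is $-\omega$, where
$$\omega=\frac{\ln(\psi(M_{\rm L})/\psi(M_{\rm R}))}{\ln(d(M_{\rm R})/d(M_{\rm L}))}=\frac{\ln\max_\Omega\psi+O(1)}{\ell+O(1)},\qquad \omega>0.\tag{5}$$
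For a sequence of height $\tau$ we have $\omega\to\tau$.

**Lemma 2.** *Let $\ln(1/\alpha_N)=o(\ell^2)$. Then the TA-rule minimizes $\psi d^{\,\omega}$ over the local minimizers in $\mathcal V$. Likewise, the grid point with the largest triangle minimizes $\psi d^{\,\omega}$ over $\mathcal V$.*

*Proof.* For $\alpha\in\mathcal V$ the area of the triangle is
$$\frac12\,\ln\frac{d(M_{\rm R})}{d(M_{\rm L})}\cdot\ln\frac{\psi(M_{\rm R})d(M_{\rm R})^\omega}{\psi(\alpha)d(\alpha)^\omega}.$$
At a good minimizer this is at least $c\ell^2$.

All coordinates on the Q-curve are $O(\ln(1/\alpha_N))$. If $\alpha\le\alpha_c$, then $M^+(\alpha)\le\alpha_c$, so by (4) the triangle lies in a vertical strip of bounded width. If $\alpha\ge M_{\rm R}$, the side from $P(\alpha)$ to $P(M^+(\alpha))$ has bounded length. In both cases the area is $o(\ell^2)$. ∎

So the TA-rule is a product rule of the kind that Regińska [13] related to tangents of the L-curve, with a power chosen by the data.

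In the rest of this section the sequence has a height. We rescale by
$$\alpha=\delta^s,\qquad d(\alpha)=\delta^{X(s)},\qquad \psi(\alpha)=\delta^{Y(s)}.$$
This reverses both axes of the Q-curve. The signs $\lesssim$ and $\approx$ mean $\le$ and $=$ up to an additive $o(1)$, uniformly in $s$. Passing to a neighbouring grid point changes $s,X,Y$ by $o(1)$. Put
$$Z(s)=\min\Big\{r,\ \min_{s\le\sigma\le s_*}Y(\sigma)\Big\},$$
where a minimum over the empty set is $+\infty$. The function $Z$ is nondecreasing, and $Z\approx r$ at a good minimizer.

**Lemma 3.** *The following relations hold.*

1. *$Y$ is 1-Lipschitz and $Y(s)\lesssim s$. For $s\le s_*$ we have $Y(s)\gtrsim ps/2$ and $e(\delta^s)\le\delta^{Z(s)-o(1)}$.*
2. *$X(s)\approx\min\{1,\ \min_{s\le\sigma\le s_*}(Y(\sigma)+\sigma/2)\}$.*
3. *$Z\gtrsim rX$, and $X(s')-X(s)\gtrsim\frac32(Z(s')-Z(s))$ for $s\le s'$.*
4. *Where $X$ is bounded away from 1, we have $Y\lesssim(r+\gamma)X$.*

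*Proof.* Assertion 1 follows from Lemma 1. For the error we apply (2) with $\beta=\alpha_*$.

By (2) and (4), for $\alpha\ge\alpha_*$ the number $d(\alpha)^2$ lies between $c$ and $C\ell$ times $\max\{\delta^2,\max_{\alpha_*\le t\le\alpha}t\psi(t)^2\}$. Together with (4) this gives assertion 2.

For $s\le\sigma\le s_*$ we get $X(s)\lesssim Y(\sigma)+\sigma/2\lesssim Y(\sigma)/r$. As also $X\lesssim1$, it follows that $Z\gtrsim rX$.

For the second part of assertion 3 we may assume $s'\le s_*$ and $Z(s)<Z(s')$. Then $Z(s)=Y(\sigma)$ for some $\sigma\in[s,s')$, and $s'-\sigma\ge Z(s')-Z(s)$ by the Lipschitz property. Since $r+s_*/2=1$, assertion 2 gives
$$X(s')\gtrsim Z(s')+s'/2,\qquad X(s)\lesssim Z(s)+\sigma/2 .$$
Subtraction proves the claim.

In assertion 4 we have $X(s)\approx Y(\sigma)+\sigma/2$ for some $\sigma\in[s,s_*]$. Adding $Y(s)\lesssim s$ and $Y(s)\le Y(\sigma)+\sigma-s$ gives
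$$2Y(s)\lesssim2X(s)-Y(\sigma)\lesssim(2-r)X(s).$$
It remains to note that $1-r/2=r+\gamma$. ∎

In proofs of upper bounds we pass to a subsequence on which the finitely many points involved have a fixed order and convergent coordinates. The limits are denoted by the same letters.

**Lemma 4.** *Let (C4) hold. Then $\alpha_{\rm Q}\in\mathcal V$, and there is a good minimizer $g\le\alpha_{\rm Q}$. Moreover $Z\gtrsim\theta(r)$ at every $\alpha\le\alpha_{\rm HQ}$.*

*Proof.* We have $\psi(\alpha_{\rm Q})\le C\delta^r$. If $\alpha_{\rm Q}<\alpha_*$, then (C4) gives $n(\alpha_{\rm Q})\le C\delta^r$, and $\alpha_{\rm Q}$ is good because $\psi\le b+n$. Otherwise $\alpha_*\le\alpha_{\rm Q}\le C\delta^r$, so $\alpha_{\rm Q}\in\mathcal V$, and the descent from $\alpha_*$ cannot pass $\alpha_{\rm Q}$.

If $Z<r$ at $\alpha_{\rm Q}$, then $X\le Z/r<1$ and $r\le Y\le(r+\gamma)Z/r$. Hence $Z\ge\theta(r)$.

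At $\alpha_{\rm HR}$, comparison with $\alpha_*$ gives $X-s/2\ge r$, while $X\le Y+s/2\le3s/2$. Hence $X\ge3r/2$ and $Z\ge3r^2/2\ge\theta(r)$. Monotonicity of $Z$ completes the proof. ∎

## 4. On test problems with a prescribed Q-curve

In this section $p<2$ and $\tau>0$. The operator $A$ is fixed and compact, with singular system $Av_j=\sqrt{\lambda_j}h_j$ and
$$1=\lambda_1\ge\lambda_2\ge\dots>0,\qquad \lambda_{j+1}/\lambda_j\to1.\tag{6}$$
We call an exponent $\vartheta$ of a rule **sharp** if the following holds for every such $A$. There is a sequence of height $\tau$ with one fixed solution $u_*$ and $\alpha_N=\delta^{2+2\tau+o(1)}$, satisfying (C1)–(C4), on which the error of the rule is at least $\delta^{\vartheta+o(1)}$.

Put $s_N=2+2\tau$, define $\delta$ by $q^N=\delta^{s_N}$, and let $N\to\infty$. A *profile* is a continuous function $\varphi$ on $[0,\infty)$ with finitely many linear pieces, all with slopes in $(-1,1)\setminus\{0\}$, such that
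$$\varphi(0)=0,\qquad \varphi(s)\ge ps/2\quad(s\le s_*),\qquad \varphi(s)=1-s/2\quad(s\ge s_*).$$
A *turning point* is a point where the slope changes sign. Let $\Sigma\subset(0,s_N)$ consist of at most two points, near each of which $\varphi$ coincides with $ps/2$ or with $1-s/2$. These points may depend on $N$ if they converge to points of this kind.

Let $\mathcal U$ be the set of finite sums $u=v_1+\sum_{j>1}a_jv_j$ with $\||A|^{-p}u\|<2$.

**Lemma 5.** *Let $u^0\in\mathcal U$. For large $N$ there are $u_*\in\mathcal U$, with $\||A|^{-p}(u_*-u^0)\|\to0$, and noise of norm $\delta$ with the following properties.*

1. *Conditions (C1)–(C4) hold with $\rho=2$, $\varepsilon=1/2$, $\kappa=\kappa(p,q)$ and $\bar\alpha=\alpha_N$, and $\psi_\xi(\alpha_N)\to\infty$.*
2. *$Y\to\varphi$ uniformly on $[0,s_N]$.*
3. *In the variable $s$, the local extrema other than $\alpha_N$ accumulate only at $0$, at turning points and at $\Sigma$. Near each point of $\Sigma$ there are both a local maximizer and a local minimizer.*

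*Proof.* Put $t_j=\ln(1/\lambda_j)$ and $W(t)=\ell^{-2}\exp(-2\ell\varphi(t/\ell))$. Let
$$\beta_j^2=\int_{t_j}^{t_{j+1}}W(t)\,\mathrm dt\quad\text{if }\sqrt\ell\le t_j\le(s_N+1)\ell,$$
and $\beta_j=0$ otherwise. For each $\sigma\in\Sigma$, add an extra mass $BW(t_j)$ to one $\beta_j^2$ with $t_j$ nearest to $\sigma\ell$. The constant $B=B(p,q)$ is chosen below. Set
$$u_*=u^0+\sum_{t_j\le s_*\ell}\beta_jv_j,\qquad \xi=\sum_{t_j>s_*\ell}\sqrt{\lambda_j}\,\beta_jh_j+\delta'h_J .$$
We have $e^{pt}W(t)\le\ell^{-2}$ for $t\le s_*\ell$, and $W(t)=\ell^{-2}\delta^2e^t$ for $t\ge s_*\ell$. Hence $\||A|^{-p}(u_*-u^0)\|^2=O(1/\ell)$, and the sum in $\xi$ has squared norm $O(\delta^2/\ell)$.

Choose $\delta'\sim\delta$ so that $\|\xi\|=\delta$. Choose $J$ so large that $\lambda_J\le\alpha_N^5$. The last term of $\xi$ then ensures (C2).

Let $\Psi(t)=\psi(e^{-t})^2$ and $k(x)=(2\cosh(x/2))^{-4}$. Then $k$ and $|k'|$ are $O(e^{-2|x|})$. Also $\chi\le|(\ln W)'|\le2-\chi$ for some $\chi>0$.

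Fix $s_0>0$ and let $s_0\ell\le t\le s_N\ell$. By (1), $\Psi(t)$ equals $\sum_j\beta_j^2k(t-t_j)$ plus the contributions of $u^0$ and $h_J$. These contributions and their derivatives are $o(W(t))$. Since $t_{j+1}-t_j\to0$, for fixed $R\ge1$ and $i=0,1$ we get, apart from the extra masses,
$$\Psi^{(i)}(t)=\int_{-R}^Rk^{(i)}(x)W(t-x)\,\mathrm dx+W(t)\big(O(e^{-\chi R})+o(1)\big).\tag{7}$$
An extra mass adds $O(BW(t)e^{-\chi|t-\sigma\ell|})$, and its contribution to $\Psi$ is positive. Thus
$$cW\le\Psi\le CW\quad\text{on }[s_0\ell,s_N\ell].\tag{8}$$
As $s_0$ is arbitrary and $Y$ is 1-Lipschitz, assertion 2 follows.

For $i=1$ the integral in (7) equals
$$\int_0^R|k'(x)|\,\big(W(t+x)-W(t-x)\big)\,\mathrm dx .$$
If $W$ is monotone on $[t-R,t+R]$, this has the sign of $W'$ and modulus at least $cW(t)$, with $c$ independent of $R$. Fix a large $R$. Then $\Psi'$ has the sign of $W'$ whenever $t/\ell$ is farther than $R/\ell$ from the turning points and from $\Sigma$.

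Near an extra mass we have, locally uniformly in $x$,
$$\frac{\Psi(t_j+x)}{W(t_j)}\to Bk(x)+\int k(y)e^{\nu(x-y)}\,\mathrm dy,\qquad \nu\in\{-p,1\}.$$
For large $B(p,q)$ the value at the nearest grid point exceeds the values two grid steps away on both sides. So there is a local maximizer. Since $\Psi$ is monotone in the same direction before and after this window, there is also a local minimizer. This proves assertion 3.

It remains to compare $n$ and $\psi_\xi$ at $\alpha=e^{-t}\ge\alpha_N$. Each spectral term of $n^2$ with $\lambda_j\le\alpha$ is at most four times the corresponding term of $\psi_\xi^2$. Terms with $\lambda_j>\alpha$ occur only if $t>s_*\ell$, and their sum is at most $(2+2B)W(t)$. In that case the terms with $t\le t_j\le t+1$ show that $\psi_\xi^2/W(t)$ exceeds an absolute positive constant. This gives $\kappa(p,q)$. Finally, $W(s_N\ell)=\ell^{-2}\delta^{-2\tau}\to\infty$. ∎

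**Remark 6.** To prove sharpness of $\vartheta$, it suffices to find, for each $z>\vartheta$ close to $\vartheta$, a profile and a set $\Sigma$ that give an error at least $\delta^{z+o(1)}$ for every $u^0$.

Indeed, let $z_k\downarrow\vartheta$. Apply Lemma 5 repeatedly, starting stage $k$ from the solution $u^{k-1}$ of the previous stage, to get $u^k$ and data $f_k$. Taking $N$ large at each stage makes the increments arbitrarily small. We can therefore arrange that $u_*=\lim u^k$ satisfies (C1). We can also arrange that replacing $u^k$ by $u_*$, *with $f_k$ unchanged*, alters the error, $\delta$ and the finitely many quantities in (C2)–(C4) by factors between $1/2$ and $2$. The rules see only the data, so their choices stay the same.

We shall use one family of profiles. For $0\le z\le z'<r$ put $a=(r+\gamma)z/r$ and join the points
$$(0,0),\quad(a,a),\quad(2z/p,\,z),\quad(2z'/p,\,z'),\quad(2z'/p+r-z',\,r),\quad(s_*,r).\tag{9}$$
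The slopes are $1,-1,p/2,1,0$, and pieces of length zero are dropped. To obtain a profile, lower the second point by a small $\eta>0$ (if $z>0$) and shift the fifth by $(2\eta,\eta)$. The last slope becomes negative, so $s_*$ is not a turning point.

Limits are taken first as $N\to\infty$ and then as $\eta\to0$. The choices of the rules will follow from strict inequalities between limits, so a small fixed $\eta$ suffices.

By Lemma 3(2), the limiting Q-curve in the $(X,Y)$-plane passes through
$$O=(0,0),\quad D=\Big(\frac zr,a\Big),\quad V=\Big(\frac zr,z\Big),\quad E=\Big(\frac{z'}r,z'\Big),\quad G=\Big(1-\gamma\Big(1-\frac{z'}r\Big),r\Big).$$
It follows $Y=2X/3$ from $O$ to the abscissa $z/r$, and runs vertically to $D$ and back to $V$. It then follows straight segments to $E$, $G$, $(1,r)$ and $(1,-\tau)$.

The function $\psi$ has local minima at $D$ and $G$ and a local maximum at $V$. If $z=0$, the points $D$ and $V$ merge with $O$. If $z>0$, a parameter $\alpha$ at $D$ exceeds $\delta^{2z/p}$, and so
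$$e(\alpha)\ge b(\delta^{2z/p})-C\delta^r\ge\psi(\delta^{2z/p})-C\delta^r=\delta^{z+o(1)}.\tag{10}$$

## 5. Convergence and divergence of the triangle area rule

**Theorem 7.** *Let a sequence of height $\tau$ satisfy (C1)–(C3), and let $m$ be chosen by the TA-rule.*

1. *We have $e(m)\le\delta^{\vartheta-o(1)}$, where*
$$\vartheta=\min\big\{\theta(r+\tfrac32r\tau),\ \max(r-\gamma\tau,0)\big\}.$$
2. *If the regularity condition $b\le\kappa\psi_*$ holds on $(0,1]$, then $e(m)\le C^{1+\tau}\inf_{\alpha>0}e_2(\alpha)$.*
3. *Under (C4), the TA-2-rule coincides with the TA-rule for small $\delta$.*

*For $p<2$ and $\tau>0$ the exponent $\vartheta$ is sharp. If moreover $\tau>2p/(2-p)$, the sequence showing this can be chosen so that $\liminf e(m)>0$.*

*Proof.* 1. Let $s,X,Y,Z$ belong to $m$, and let $X_g$ be the abscissa of a good minimizer $g$. Lemma 2 gives $m\in\mathcal V$ and
$$Y+\tau X\ge r+\tau X_g .\tag{11}$$
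Since $X(0)\approx Z(0)\approx0$, Lemma 3(3) gives $X_g\ge3r/2$.

If $m\le\alpha_*$, then $X=1$, and (11) gives $Y\ge r-\gamma\tau$. Also $Y\ge0$ in the valley. The estimate follows from (4).

If $m>\alpha_*$, we must bound $Z$ from below, and we may assume $Z<r$. Then $m>g$ and $X\le Z/r<1$. By Lemma 3 and (11),
$$(r+\gamma)Z/r\ge Y\ge r+\tfrac32\tau(r-Z).$$
This is equivalent to $Z\ge\theta(r+\frac32r\tau)$.

2\. Define $\hat\alpha$ by $b(\hat\alpha)=\delta/\sqrt{\hat\alpha}=:\hat e$. Then $\hat e\le2\inf e_2\le C\delta^r$, and $c\alpha_*\le\hat\alpha\le C\delta^{2/3}$ by (3).

As in [6, 9], we use $b\le\kappa(\psi+n)$ for $\alpha\ge\hat\alpha$ and $n\le\kappa(\psi+b)$ for $\alpha\le\hat\alpha$. This gives
$$b+n\le C(\psi+\hat e)\quad\text{on }\mathcal V.\tag{12}$$
Descent from a grid point next to $\hat\alpha$ leads to a local minimizer $\hat g\in\mathcal V$ with $\psi(\hat g)\le C\hat e$. By (12), $b(\hat g)\le C\hat e$.

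The spectral formulas give $\alpha(b^2)'\ge2\psi_*^2\ge2b^2/\kappa^2$, so $\alpha^{-1/\kappa^2}b(\alpha)$ is nondecreasing. Therefore $\hat g\le C\hat\alpha$, and $d(\hat g)\le\sqrt{\hat g}\,b(\hat g)+\delta\le C\delta$. Lemma 2 and (4) now yield
$$\psi(m)\le\psi(\hat g)\big(d(\hat g)/d(m)\big)^\omega\le C^{1+\omega}\hat e ,$$
and (12) finishes this part.

3\. The function $\psi$ rises on $[\alpha_N,1]$, since $\psi(M_{\rm L})/\psi(\alpha_*)\to\infty$. By Lemma 4, $\alpha_{\rm Q}\in\mathcal V$. Every larger grid point has a larger value of $\psi d^{\,\omega}$. Hence $m\le\alpha_{\rm Q}\le\alpha_{\rm HQ}$.

*Sharpness.* First take (9) with $z'=z>\theta(r+\frac32r\tau)$ and $\Sigma=\emptyset$. Local minimizers can occur only near $O,D,V,G$. The condition on $z$ says exactly that $Y+\tau X$ is larger at $D$ than at $G$. It is also larger at $D$ than at $O$ and $V$. So the rule chooses a point at $D$, and (10) applies.

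Next take $z=z'=0$ and $\Sigma=\{2-2\zeta\}$, where $\max(r-\gamma\tau,0)<\zeta<r$. Apart from $O$, the local minimizers lie at $G=(3r/2,r)$ and at $(1,\zeta)$, and they belong to the valley. Since $\zeta+\tau>r+3r\tau/2$, the rule chooses a point at $(1,\zeta)$. There
$$e(m)\ge n(m)-b(m)\ge\psi(m)-C\delta^r=\delta^{\zeta+o(1)}.$$
By Remark 6, the exponent is sharp.

Finally, let $\tau>2p/(2-p)$, which means $\gamma\tau>r$. In the last example take $\Sigma=\{\sigma\}$ with $W(\sigma\ell)=c'$, a small constant. Then $\sigma\to2$. By the proof of Lemma 5, the minimizers near $\sigma$ lie within $O(1/\ell)$ of it.

Since $\psi(M_{\rm R})\ge\psi(1)\ge1/4$, estimate (8) shows that these minimizers belong to the valley if $c'$ is small, and that $\psi\ge c\sqrt{c'}$ at them. One of them is chosen, because $\tau>r+3r\tau/2$. Thus $e(m)\ge c\sqrt{c'}-C\delta^r$. The constants do not depend on $u^0$, so the construction of Remark 6 applies. ∎

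**Remark 8.** Let $p<2$. Under (C1)–(C3), the TA-rule converges if $\alpha_N\ge\delta^s$ with $s<2(2+p)/(2-p)$, and this bound on $s$ cannot be raised. In the divergent example the list of candidates contains a parameter with error at most $\delta^{r-o(1)}$. The quasi-optimality criterion converges there, by Lemmas 3 and 4 and (4).

**Remark 9.** The divergence needs a local minimum created by the noise. Suppose that $\psi_\xi(q\alpha)\ge(1+c_1)\psi_\xi(\alpha)$ at the grid points of $(\bar\alpha,\alpha_*]$, with fixed $c_1>0$. At a local minimizer $m<\alpha_*$ in the valley, $\psi(m)\le\psi(m/q)$ then gives $\psi_\xi(m)=O(\delta^r)$. So Theorem 7(1) holds with $\vartheta=\theta(r+\frac32r\tau)$ for every height.

## 6. Further area rules

The polygons of rules 2 and 3 share their high parts, so the height drops out when areas are compared. Put
$$\nu_2=1,\qquad \nu_3=\tfrac23,\qquad x_i=\sqrt{r\gamma(1-\gamma/4)/\nu_i},\qquad \vartheta_i=\theta(\max\{r,x_i\}).$$

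**Theorem 10.** *Let a sequence of height $\tau$ satisfy (C1)–(C4). Then the error of area rule $i\in\{2,3\}$ is at most $\delta^{\vartheta_i-o(1)}$. For $p<2$ and $\tau>0$ the exponent $\vartheta_i$ is sharp.*

*Proof.* We regard the rescaled Q-curve as the graph of a function $\mathcal Y(X)$. For $m\in\mathcal V$ let $T^m_2(X)$ be the rescaled broken line, and let $T_3^m=\min\{T_2^m,\mathcal Y\}$. We shall use the following observation repeatedly: an affine lower bound that holds on the Q-curve between two vertices also holds there for $T^m_2$ and $T^m_3$.

The common chord is $Y\approx-\tau X$, and $Y\gtrsim-\tau X$ on the whole curve by Lemma 3(1) and (2). Hence
$$\ell^{-2}S_i(m)\approx\frac\tau2+\int T^m_i\,\mathrm dX,\qquad m\in\mathcal V,\tag{13}$$
where the interval of integration tends to $[0,1]$.

Let $g\le\alpha_{\rm Q}$ be a good minimizer. Between $M_{\rm R}$ and $g$ we have $Y\gtrsim Z$, so Lemma 3(3) gives
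$$T_i^g(X)\gtrsim\max\{rX,\ r-\tfrac23(X_g-X)\},\qquad X\le X_g .\tag{14}$$
Since $X_g\gtrsim3r/2$, it follows that $S_i(g)\ge c\ell^2$.

A candidate not exceeding $\alpha_c$ has area $O(\ell)$, by the strip argument of Lemma 2. By Lemma 4, all candidates are smaller than $M_{\rm R}$. So the point $m$ found in the first step of the rule lies in $\mathcal V$.

We claim that $\psi\le\delta^{\vartheta_i-o(1)}$ between $m$ and $g$. The second step of the rule only crosses grid points with $\psi\le c_0\psi(m)$. Therefore the claim and (2) give the error estimate.

Let $V$ maximize $\psi$ on the grid between $m$ and $g$, and put $z=Y_V$. We may assume $z<r$. Then $V$ does not lie between $g$ and $\alpha_*$. It is a local maximizer and a vertex of both broken lines.

*The case $m<V<g$ is impossible.* Let $U$ be the first local maximizer above $V$ with $\psi(U)>\psi(V)$. It exists because $V\in\mathcal V$. It satisfies $U>\max\{g,\alpha_*\}$ and is a vertex of both broken lines, which differ only between $U$ and $V$.

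There the line of $m$ is the segment $UV$, on which $Y\le z$. The inner vertices of the line of $g$ have $Y\ge z$. Hence $T^g_i\ge T_i^m$ everywhere. Lemma 3(3) gives $X_g-X_U\ge\frac32(r-z)$, so (14) yields
$$\int(T_i^g-T^m_i)\,\mathrm dX\gtrsim\tfrac34(r-z)^2>0 .$$
This contradicts the choice of $m$.

*The case $g<V<m$.* Now $V>\alpha_*$ and $Z_V=z$, so $z\ge\theta(r)$ by Lemma 4. Put $w=1-z/r>0$. Lemma 3(3) gives
$$X_V\le1-w,\qquad X_V\le X_g-\tfrac32rw.\tag{15}$$
Let $U$ be the first local maximizer below $V$ with $\psi(U)>\psi(V)$. Then $U<\min\{g,\alpha_*\}$, so $X_U=1$. The two broken lines coincide beyond $U$. Between $V$ and $U$ the line of $m$ is a segment $\Lambda$, with $\Lambda\le z$. We compare the areas on the two sides of $X_V$.

On $[0,X_V]$ we have $T_2^m\lesssim(r+\gamma)X$ by Lemma 3(4). For rule 3 we use (2) and $Y\lesssim s$:
$$\frac{\mathrm dX}{\mathrm ds}=\frac{3\alpha\psi^2}{2d^2}\le\delta^{3Y-2X-o(1)} .$$
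So for every $\eta>0$ the set of $X$ with $\mathcal Y(X)>\frac23X+\eta$ has measure $o(1)$. Since $\mathcal Y$ is bounded and $\frac23-r=\frac23\gamma$, (14) gives for both rules
$$\int_0^{X_V}(T_i^m-T^g_i)\,\mathrm dX\lesssim\tfrac12\nu_i\gamma(1-w)^2.\tag{16}$$

On $[X_V,X_g]$ we have $T_i^m\lesssim z$ and
$$T^g_i\gtrsim\Gamma(X):=\max\{z,\ rX,\ r-\tfrac23(X_g-X)\}.$$
If $X_g<1$, consider on $[X_g,1]$ the affine function $\Lambda(X)+rw(1-X)/(1-X_g)$. It is at most $r$, and it equals $Y_U$ at $X=1$. Each point of the curve between $g$ and $U$ has either $Y\gtrsim r$, or $X\approx1$ and $Y\gtrsim Y_U$. So this function is a lower bound for $T_i^g$, up to $o(1)$. Altogether,
$$\int_{X_V}^1(T^g_i-T_i^m)\,\mathrm dX\gtrsim I:=\int_{X_V}^{X_g}(\Gamma-z)\,\mathrm dX+\tfrac12rw(1-X_g).$$

By (15), $\Gamma=z$ for $X\le X_V$. If $1-X_g\ge\gamma w$, the last term in $\Gamma$ gives
$$I\ge\tfrac34r^2w^2+\tfrac12r\gamma w^2=\tfrac12rw^2 .$$
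Otherwise write $1-X_g=\gamma y$ with $0\le y<w$. The two sloping lines in $\Gamma$ meet at $X=1-y$, and
$$I=\frac r2\big[(w-y)^2+(2w-y)(1-\gamma)y+\gamma wy\big]=\frac r2\big[w^2-\gamma y(w-y)\big].\tag{17}$$
In both cases $I\ge\frac12r(1-\gamma/4)w^2$.

Since $S_i(m)\ge S_i(g)$, comparison with (16) gives
$$\nu_i\gamma(1-w)^2\ge r(1-\gamma/4)w^2.\tag{18}$$
For $\gamma=0$ this is impossible. For $\gamma>0$ it is equivalent to $z\ge\theta(x_i)$. The claim is proved.

*Sharpness.* Let $\vartheta_i<z<r$ and $w=1-z/r$. Take (9) with
$$z'=\frac{z+r}2,\qquad \Sigma=\{2z'/p-\eta,\ 2-2z+\eta\}.$$
The two points of $\Sigma$ create extrema at $E$ and at $U=(1,z)$. For fixed $\eta$, the function $\psi$ is larger at $U$ than at $V$. Minimizers near $O$ are not candidates, by Lemma 4.

Up to the final vertical piece, the limiting broken lines of minimizers near $D,V,E,G,U$ are respectively
$$ODVU,\qquad OVU,\qquad OVEU,\qquad OVEGU,\qquad OU .$$
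Measure the integral in (13) relative to its value for $OVU$. The limiting Q-curve described in Section 4 shows that the first line gains $\frac12\nu_i\gamma(1-w)^2$. Each of the others gains at most the area between $OVEGU$ and $OVU$, which is (17) with $y=w/2$.

Since $z>\theta(x_i)$, inequality (18) is strict, so the first gain is the largest. Since $z>\theta(r)$, we have $a>r$. Hence $\alpha_{\rm Q}$ lies at $D$ and is a candidate. The first step of the rule therefore chooses a point at $D$. The second step changes $Y$ by at most $o(1)$ downwards along its path, so it stays at $D$. Now (10) and Remark 6 apply. ∎

In the divergent example of Theorem 7, the Q-curve has its true corner at $(1,r)$. The TA-rule cannot take this corner, because $\psi$ is monotone there. This suggests a simpler rule.

**Free triangle rule.** Take the point $\alpha\in\Omega$, not necessarily a local minimizer, for which $P(\alpha)$ and the chord of $\alpha$ span the triangle of largest area.

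**Theorem 11.** *Let (C1)–(C3) hold, and let $\alpha$ be chosen by the free triangle rule.*

1. *For a sequence of height $\tau$ we have $e(\alpha)\le\delta^{\theta(r+\tau)-o(1)}$. For $p<2$ and $\tau>0$ this exponent is sharp.*
2. *If $\ln(1/\alpha_N)=o(\ell^2)$ and $\ell^{-1}\ln\max_\Omega\psi\to\infty$, then*
$$e(\alpha)\le\delta^r\exp\big(C(\omega+\ell/\omega)\big)=\delta^{p/(p+1)-o(1)} .$$

*Proof.* By Lemma 2, $\alpha\in\mathcal V$, and comparison with $\alpha_*$ gives
$$\psi(\alpha)d(\alpha)^\omega\le C\delta^r(C\delta)^\omega.\tag{19}$$
If $\alpha\le\alpha_*$, then (4) gives $e(\alpha)\le C^{1+\omega}\delta^r$, which suffices for both upper bounds. Let $\alpha>\alpha_*$.

1\. By (19), $Y+\tau X\ge r+\tau$. Either $X=1$, or Lemma 3(4) gives $(r+\gamma+\tau)X\ge r+\tau$. In both cases $Z\ge rX\ge\theta(r+\tau)$.

For sharpness take (9) with $z'=z>\theta(r+\tau)$ and $\Sigma=\emptyset$. On the limiting curve, $Y+\tau X$ is maximal at $D$ or at $(1,r)$. The condition on $z$ makes the value at $D$ larger, and (10) and Remark 6 apply.

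2\. By (5), $\omega\to\infty$ and $\omega=o(\ell)$. As $\psi(\alpha)\ge c\alpha_*\ge c\delta^2$, (19) gives $d(\alpha)\le C\delta e^{2\ell/\omega}$.

It remains to show $e(\alpha)\le Cd(\alpha)^r$, the estimate familiar from the modified discrepancy principle [3, 10]. Put $\beta=\min\{\alpha,d(\alpha)^{s_*}\}$. Since $d(\alpha)\ge c\delta$, we have $\beta\ge c\alpha_*$ and $e(\beta)\le Cd(\alpha)^r$. If $\beta<\alpha$, then (2) gives
$$\|u_\alpha-u_\beta\|\le2d(\alpha)/\sqrt\beta=2d(\alpha)^r .\qquad∎$$

**Remark 12.** For the profile (9) with $z>\theta(r)$, the global minimizer $\alpha_{\rm Q}$ lies at $D$. By (10), the quasi-optimality criterion therefore cannot have an exponent above $\theta(r)$ under (C1)–(C4). For $p<2$ and $\tau>0$, the following rules are strictly better than it in the worst case:

- the TA-rule, if $\tau<2p/(p+2)$;
- area rule $i$, if $x_i>r$, which holds for $p\le0.61$ when $i=2$ and for $p\le0.81$ when $i=3$;
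- the free triangle rule, always.

We conclude that, under (C1)–(C4), the lower end of the search interval acts as a tuning parameter of the triangle rule, and too small a value can cause divergence. The polygon rules converge at every finite height. This agrees with the greater stability observed for them in [12]. The free triangle rule also converges at every finite height, and its exponent is never smaller than that of the TA-rule. Our lower bounds use specially constructed deterministic noise and make no statement about random noise. We have not decided whether the TA-rule converges at the critical height $\tau=2p/(2-p)$, and we have not analysed the combined rule of [12].
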